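# Can Any Loss Prevent Hallucination?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. (2025) showed that the optimal estimator under quadratic loss can be implausible under every latent cause, and asked about other losses. We settle the question for all continuous losses. A compact output space admits a continuous loss whose minimizers always lie in the support of the data if and only if its topological dimension is at most one. On $\mathbb R^d$ with $d\ge2$, every continuous loss that prefers the right answer to a wrong one hallucinates on an open dense set of data distributions. In high dimension, every Lipschitz loss hallucinates on a suitable random mixture with probability close to one. Finally, we determine the cost of keeping hallucinations within distance $r$ of the data. Among radial losses that do so in dimension $d\ge3$, the best Gaussian efficiency is $\Pr[\chi^2_{d-2}\le r^2]$, up to universal constants.

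## 1 Introduction

A model *hallucinates* when it returns an answer that nothing in the data supports. Most theory traces this to a shortage, such as too few observations of a fact (Kalai and Vempala, 2024) or too little computation (Xu et al., 2024). Liu et al. (2025) point to a cause that survives when nothing is in short supply. If a question has several valid answers, the minimizer of the quadratic loss is their average, and the average need not be valid.

Their proofs concern the quadratic loss and cross-entropy, and both are minimized by a mean. The fault might therefore lie with the mean alone. On the real line this is so: every minimizer of $\mathbb E|a-Y|^{1/2}$ lies in the support of $Y$. One could hope that some robust, perceptual or learned loss does the same for images and other vectors. Liu et al. suggest mode-seeking objectives as a remedy, and the effect of the loss is their first open direction.

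We prove that no such continuous loss exists. The result assumes no convexity, smoothness or symmetry, and the estimator may depend discontinuously on the data. The only feature of the output space that matters is its dimension.

**Contributions.**

- **Dimension Dichotomy.** A compact output space has a continuous hallucination-free loss exactly when its dimension is at most one (Theorem 5.1).
- **Hallucination Is Generic.** In dimension two or more, the failure occurs on an open dense set of distributions (Theorem 5.2). It extends to Gaussian latent states and near-optimal estimators (Corollary 5.3). Models that return several answers also fail (Corollary 5.4).
- **Hallucination Is Likely.** For any normalized $L$-Lipschitz loss in high dimension, $O(\log L)$ random states force the estimator to distance $\Omega(1/(L\log L))$ from every state, with high probability (Theorem 6.1).
- **The Price of a Tolerance.** Among radial losses that stay within distance $r$ of the data, the Coulomb loss is extremal. We find the best possible statistical efficiency up to a universal factor (Theorems 7.1 and 7.2).

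**Organization.** Section 4 defines hallucination-free losses. Section 5 gives the dichotomy and its consequences. Sections 6 and 7 contain the quantitative results. Appendix A lists the classical theorems we use, and Appendix B has all proofs.

## 2 Related Work

The closest work is Liu et al. (2025), whose latent-state model and definition of hallucination we adopt. Baattrup et al. (2026) and Saad Saoud (2026) also study conditional means that fall between modes. The latter explicitly stops short of a claim about general losses. Nueve et al. (2024) prove hallucination for the quadratic loss on low-dimensional embeddings of finite label sets. Aithal et al. (2024) and Soh and Lim (2026) study interpolation caused by smoothness of the *model*, which we do not restrict.

Two earlier theorems cover arbitrary losses, but rule out more demanding goals. Blau and Michaeli (2018) show that minimizing a distortion cannot stably reproduce the data distribution. Heinrich (2014) shows that no loss elicits the mode of a density. Both leave room for an estimator that always returns *some* valid answer. Concave functions of distance are natural candidates, since their minima can sit on data points (Bavaud, 2011). Theorem 5.1 excludes them along with every other continuous loss.

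In potential theory, the property that a potential attains its maximum on the support of its measure is Frostman's maximum principle (Fuglede, 1960; Landkof, 1972). The classical examples in dimension two and above are infinite on the diagonal. Our positive results borrow from this theory. The one-dimensional construction follows the gluing idea of Laakso (2000) and Barlow and Evans (2004). Its analysis uses the truncation argument of Beurling and Deny (1959) and the classical duality between maximum principles and balayage.

## 3 Preliminaries

**Notations.** Outputs lie in a nonempty metric space $\mathcal A$, and $\dim\mathcal A$ is its covering dimension. Finite sets have dimension $0$, graphs have dimension $1$, and $[0,1]^d$ has dimension $d$. We write $|\cdot|$ for the Euclidean norm, $\epsilon_x$ for the unit mass at $x$, and $[N]=\{1,\dots,N\}$.

**Targets.** Fix an input $X$ and let $\mu$ be the law of its answer $A(X)$. Let $\mathcal P(\mathcal A)$ be the set of compactly supported Borel probability measures on $\mathcal A$. We metrize it by the Wasserstein distance $W_1$ plus the Hausdorff distance between supports. Two targets are then close when both their probabilities and their sets of valid answers are close.

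**Definition 3.1 (Loss and Risk).** A *loss* is a continuous function $\ell:\mathcal A\times\mathcal A\to[0,\infty)$. Its risk under a finite measure $\mu$ is
$$R_\mu(a)=\int \ell(a,y)\,d\mu(y).$$
An *optimal estimate* minimizes $R_\mu$. The *excess risk* of $a$ is $R_\mu(a)-\inf R_\mu$. The loss is *faithful* if $\ell(a,y)>\ell(y,y)$ whenever $a\ne y$.

**Remark 3.1.** An unfaithful loss already fails on a question with one valid answer, since a wrong answer scores at least as well. Randomization does not help either. The risk is linear in the law of the output, so an optimal randomized estimator is supported on optimal estimates.

**Latent Variable $Z$.** Following Liu et al. (2025), a latent variable takes states $Z_1,\dots,Z_N$ with probabilities $p_1,\dots,p_N$. In state $Z_i$ the answer $A(X;Z_i)$ has density or mass function $f_i$. An estimate $a$ *$\delta$-hallucinates* if $f_i(a)\le\delta$ for all $i$.

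## 4 Hallucination-Free Losses

Suppose each state determines its answer, so that $\mu=\sum_i p_i\epsilon_{x_i}$. For every $\delta\in(0,1)$, an estimate then $\delta$-hallucinates exactly when it lies outside $\operatorname{supp}\mu$. Staying in the support is thus a minimal requirement.

**Definition 4.1 (Hallucination Gap).** For $\mu\in\mathcal P(\mathcal A)$, let
$$\Gamma(\mu)=\min_{b\in\operatorname{supp}\mu}R_\mu(b)-\inf_{a\in\mathcal A}R_\mu(a).$$
The loss *hallucinates on $\mu$* if $\Gamma(\mu)>0$. It is *hallucination-free* if, for every $\mu\in\mathcal P(\mathcal A)$, all optimal estimates lie in $\operatorname{supp}\mu$.

A positive gap cannot be repaired by breaking ties. Every estimate with excess risk below $\Gamma(\mu)$ is invalid.

**Key Insight.** Spread the target over a two-dimensional patch, and delete a disc of radius $\tau$ around the optimal estimate $a$. If the risk grows quadratically near $a$, moving from $a$ to the rim of the hole costs order $\tau^2$. The deleted mass is also of order $\tau^2$. By continuity, that mass scores $a$ and the rim almost equally, so deleting it changes the comparison by only $o(\tau^2)$. Thus $a$ still wins, although it is no longer valid.

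A general loss has no quadratic growth in Euclidean coordinates. We obtain it by using two values of the loss itself as coordinates. Dimension theory guarantees that some such pair fills a set of positive area.

## 5 Every Continuous Loss Still Hallucinates

We begin with the characterization, then show that the failure is typical and robust.

**Theorem 5.1 (Dimension Dichotomy).** Let $\mathcal A$ be a compact metric space.

1. If $\dim\mathcal A\ge2$, every faithful loss hallucinates on some finitely supported target.
2. If $\dim\mathcal A\le1$, some faithful loss is hallucination-free.

In particular, a hallucination-free loss exists if and only if $\dim\mathcal A\le1$.

*Proof.* Appendices B.1 and B.2 prove the two parts. ∎

**Hallucination under Generic Targets.** An arbitrarily small change to any target makes the loss hallucinate, and sufficiently small further changes do not undo this.

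**Theorem 5.2 (Genericity).** Suppose every nonempty open subset of $\mathcal A$ contains a compact set of dimension at least two. For every faithful loss, $\{\mu:\Gamma(\mu)>0\}$ is open and dense in $\mathcal P(\mathcal A)$.

*Proof.* The proof is in Appendix B.3. ∎

The hypothesis holds for $\mathbb R^d$, $[0,1]^d$ and all $d$-manifolds with $d\ge2$. For example, the theorem covers cross-entropy between positive probability vectors on three or more classes.

**$\delta$-Hallucination under Gaussian States.** The next result extends the existence theorems of Liu et al. for optimal and near-optimal estimators to general losses.

**Corollary 5.3 (Gaussian States).** Let $d\ge2$, and let $\ell$ be a faithful loss on $\mathbb R^d$ with $\ell(a,y)\le Ce^{C(|a|+|y|)}$ for some $C$. There are finitely many weights $p_i$ and means $x_i$, and constants $r,\gamma>0$, with the following property. For every $\delta\in(0,1]$ and all sufficiently small $\sigma>0$, let $A(X;Z_i)\sim\mathcal N(x_i,\sigma^2I)$. Then every estimate with excess risk at most $\gamma$ is farther than $r$ from every $x_i$ and $\delta$-hallucinates.

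*Proof.* The proof is in Appendix B.4. ∎

**Hallucination with Several Outputs.** A common response to ambiguity is to return $k$ answers. These may be trained with the winner-takes-all loss $\min_j|a_j-y|^2$, or with the energy score of their empirical distribution. The next result covers both.

**Corollary 5.4 (Several Outputs).** Let $\mathcal A=[0,1]^d$ with $d\ge2$. Let $\Lambda(a_1,\dots,a_k;y)\ge0$ be continuous and symmetric in $a_1,\dots,a_k$. Suppose that, for all distinct $x_1,\dots,x_k$, the minimizers of $\sum_j\Lambda(\,\cdot\,;x_j)$ are exactly the permutations of $(x_1,\dots,x_k)$. Then for some finitely supported target, every optimal $k$-tuple has an entry outside the support.

*Proof.* The proof is in Appendix B.4. ∎

**The Number of States.** Two states defeat the quadratic loss. No fixed number defeats every loss, as the case $\tau=0$ below shows.

**Proposition 5.5 (Few States Can Be Handled).** Let $N\ge2$ and $\tau\ge0$. Let $h$ be continuous with $0\le h(t)\le t^{1/N}$, and with $h(t)=t^{1/N}$ for $t\ge\tau$. Take the loss $h(\operatorname{dist}(a,y))$ on any metric space. If $\mu$ has at most $N$ support points, every optimal estimate is within $\tau$ of $\operatorname{supp}\mu$.

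*Proof.* The proof is in Appendix B.5. ∎

## 6 Hallucination Probability for Lipschitz Losses

Liu et al. bound the probability of hallucination under quadratic loss when the state means are independent with a common expectation. We treat every Lipschitz loss in a Gaussian model of this kind.

**Definition 6.1 (Random Means).** Let $G_0,G_1,\dots,G_N$ be independent $\mathcal N(0,I_d/d)$ vectors. For $\rho\in(0,1)$, set $m_i=\rho G_0+\sqrt{1-\rho^2}\,G_i$.

Each $m_i$ has norm close to one in high dimension. Given $G_0$, the $m_i$ are independent and share an expectation.

**Assumption 6.1.** The loss on $\mathbb R^d$ is $L$-Lipschitz in each argument, with $L\ge1$. It is normalized by $\ell(y,y)=0$ and $\mathbb E\,\ell(G_0,G_1)=1$.

**Theorem 6.1 (Probability Lower Bound).** Under Assumption 6.1, let $J=\lceil3\log_2(4L)\rceil$. There is $\rho\in(0,1)$, depending only on $\ell$, such that the following holds for all weights with $\max_ip_i\le1/(4J)$. With probability at least
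$$1-N\exp\Big(-\frac{d}{2048\,J^2L^2}\Big)$$
over the means, and for all state distributions with $\mathbb E|A(X;Z_i)-m_i|\le 1/(64JL)$, every estimate $a$ with excess risk at most $1/(32J)$ satisfies
$$\min_{i\in[N]}|a-m_i|>\frac1{16JL}.$$
In particular, $a$ $\delta$-hallucinates whenever each set $\{f_i>\delta\}$ lies within distance $1/(16JL)$ of $m_i$.

*Proof.* The proof is in Appendix B.6. ∎

**Remark 6.1.** One may take $N=4J$ equal weights. Both parameters are nearly optimal. The loss $\min(|a-y|/\tau,1)$, with $\tau\le1$, has $L\asymp1/\tau$ after normalization. For deterministic states its optimal estimates lie within $\tau$ of a mean, so the distance cannot exceed $O(1/L)$. Proposition 5.5 with $h(t)=\min(\tau^{1/N-1}t,\,t^{1/N})$ gives distance $O(L^{-N/(N-1)})$. Hence the stated distance requires $N=\Omega(\log L/\log\log L)$.

## 7 The Price of Bounded Hallucination

Since hallucination cannot be removed, one may try to keep it within a tolerance $r$. We determine the cost for *radial losses* $\ell(a,y)=h(|a-y|)$ on $\mathbb R^d$, $d\ge3$. Here $h$ is continuous, nondecreasing and nonconstant, with $h(0)=0$. This class includes the power, Huber, Tukey and Gaussian-kernel losses.

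**Definition 7.1 (Hallucination Radius).** A loss has *hallucination radius at most $r$*, where $r>0$, if every $\mu\in\mathcal P(\mathbb R^d)$ has an optimal estimate within distance $r$ of $\operatorname{supp}\mu$.

**Theorem 7.1 (The Coulomb Loss Is Extremal).** If a radial loss has hallucination radius at most $r$, then $h$ is bounded and
$$h(\infty)-h(t)\le h(\infty)\,(r/t)^{d-2}\qquad\text{for all }t\ge r.$$
The loss $h(t)=(1-(r/t)^{d-2})_+$ has hallucination radius at most $r$ and attains equality for all $t\geq r$.

*Proof.* The proof is in Appendix B.7. ∎

Such a loss is almost flat beyond distance $r$, which is costly on easy inputs. Suppose the same loss is used on an input whose answer is $\mathcal N(\theta,I_d)$. Let $T$ be the norm of a standard Gaussian vector in $\mathbb R^d$. For locally absolutely continuous $h$ with $\mathbb E\,h'(T)^2<\infty$, define
$$\operatorname{Eff}(h)=\frac{(\mathbb E[T\,h'(T)])^2}{d\;\mathbb E[h'(T)^2]}.$$
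This is the usual efficiency of an M-estimator (Huber, 1964): the variance of the sample mean divided by the sandwich variance. Under standard regularity conditions, the loss asymptotically needs $1/\operatorname{Eff}(h)$ times as many samples as the quadratic loss.

**Theorem 7.2 (Efficiency–Hallucination Tradeoff).** Let $\operatorname{Eff}^*(r)$ be the supremum of $\operatorname{Eff}(h)$ over such losses with hallucination radius at most $r$. For all $d\ge3$ and $0<r\le\sqrt d$,
$$\tfrac18\Pr[\chi^2_{d-2}\le r^2]\;\le\;\operatorname{Eff}^*(r)\;\le\;50\Pr[\chi^2_{d-2}\le r^2].$$
The loss with $h'(t)=\min(t,\,r^dt^{1-d})$ achieves the lower bound.

*Proof.* The proof is in Appendix B.8. ∎

**Remark 7.1.** The noise has typical norm $\sqrt d$. A tolerance of $\sqrt d$ costs a constant factor in samples. A tolerance of $\alpha\sqrt d$, for any fixed $\alpha<1$, costs a factor exponential in $d$.

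## 8 Conclusion

Hallucination of optimal estimators is a property of continuous loss minimization as a whole. It can be avoided on output spaces of dimension at most one, and on no other compact space. In Euclidean dimension two and above it is generic. Radial losses can confine it, but confining it to a fixed fraction of the noise scale is exponentially expensive in high dimension.

**Limitations.** Theorems 5.1 and 5.2 give no explicit gap, and the gap may be very small. Our explicit bounds need high dimension or a radial loss. The positive part of Theorem 5.1 guarantees membership in the support, which is weaker than high density. The results concern models whose outputs are scored directly by the loss. A model that learns the whole target and samples from it exactly never leaves the support.

**Implications and Future Work.** For vector outputs, a guarantee of validity must come from outside a continuous pointwise loss, for example from discretization, sampling or an explicit constraint. Two questions remain.

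- **Fixed Dimension.** What is the smallest hallucination radius of a normalized $L$-Lipschitz loss when $d$ is fixed?
- **Beyond Radial Losses.** Does Theorem 7.2 hold for all translation-invariant losses?

# Appendix

## A Classical Tools

**(T1) Dimension** (Engelking, 1978). A compact metric space has dimension at most $0$ if and only if it is totally disconnected. In that case clopen sets separate its points. It has dimension at most $1$ if and only if it has a base whose members have boundaries of dimension at most $0$. A finite union of compact sets of dimension at most $0$ has dimension at most $0$.

**(T2) Hurewicz's theorem** (Kuratowski, 1968, §45). A compact metric space of dimension at most $1$ has a continuous map to $[0,1]$ with totally disconnected fibers.

**(T3) Selection and Lusin's theorem** (Kechris, 1995). A continuous surjection between compact metric spaces has a Borel right inverse. A Borel map from a planar Borel set of positive area to a compact metric space has a continuous restriction to some compact subset of positive area.

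**(T4) Alexandrov's theorem** (Evans and Gariepy, 1992). A finite concave function on $\mathbb R^2$ has a second-order Taylor expansion at almost every point.

**(T5) Minimax theorem** (Sion, 1958). If $C$ is compact metric and $\Phi$ is continuous on $C\times C$, then
$$\min_{\nu\in\mathcal P(C)}\max_{y\in C}\int\Phi(b,y)\,d\nu(b)=\max_{\mu\in\mathcal P(C)}\min_{b\in C}\int\Phi(b,y)\,d\mu(y).$$

**(T6) Gaussian concentration** (Boucheron et al., 2013). If $D$ is a $B$-Lipschitz function of independent $\mathcal N(0,1/d)$ variables, then $\Pr[D\le\mathbb ED-t]\le\exp(-dt^2/(2B^2))$ for $t>0$.

**(T7) Newton's theorem** (Landkof, 1972). For $d\ge3$, $|x|^{2-d}$ is harmonic away from $0$. If $Y$ is uniform on the sphere of radius $t$ about $0$, then $\mathbb E|a-Y|^{2-d}=\max(|a|,t)^{2-d}$.

## B Proofs of Main Text

### B.1 Proof of Theorem 5.1, Part 1

We need three lemmas.

**Lemma B.1 (Stability).** On any metric space, $\{\mu:\Gamma(\mu)>0\}$ is open in $\mathcal P(\mathcal A)$, and finitely supported measures are dense in $\mathcal P(\mathcal A)$.

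*Proof.* Let $\mu_n\to\mu$, and suppose $R_\mu(a)<\min_{\operatorname{supp}\mu}R_\mu$. The union of $\{a\}$, $\operatorname{supp}\mu$ and all the $\operatorname{supp}\mu_n$ is compact, by Hausdorff convergence. On this set the functions $R_{\mu_n}$ are equicontinuous and converge pointwise to $R_\mu$, hence uniformly. So $\min_{\operatorname{supp}\mu_n}R_{\mu_n}\to\min_{\operatorname{supp}\mu}R_\mu$, and the strict inequality holds for large $n$.

For density, take a fine finite net in $\operatorname{supp}\mu$ and move all mass to the nearest net point. ∎

**Lemma B.2 (Two Loss Values Fill Area).** Let $\mathcal A$ be compact with $\dim\mathcal A\ge2$, and let $\ell$ be faithful. There are $y_1,y_2\in\mathcal A$ such that the image of
$$F(a)=\big(\ell(a,y_1),\,\ell(a,y_2)\big)$$
has positive area.

*Proof.* Take a dense sequence $(y_j)$ and put $\phi_j=\ell(\cdot,y_j)$. If $\phi_j(a)=\phi_j(a')$ for all $j$, then $\ell(a,\cdot)=\ell(a',\cdot)$. Evaluating at $a$ and using faithfulness gives $a=a'$. So $(\phi_j)$ embeds the compact space $\mathcal A$ in $\mathbb R^{\mathbb N}$.

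Suppose $(\phi_i,\phi_j)(\mathcal A)$ has zero area for all $i\ne j$. Let $Q_j=\xi_j+\mathbb Q$, where the $\xi_j$ are independent and uniform on $[0,1]$. Almost surely, $Q_i\times Q_j$ misses $(\phi_i,\phi_j)(\mathcal A)$ for all $i\ne j$. Fix such an outcome.

Consider a level set $V=\{\phi_i=t\}$ with $t\in Q_i$. For $j\ne i$, the function $\phi_j$ takes no value in $Q_j$ on $V$. So the sets $V\cap\{\phi_j<q\}$, with $q\in Q_j$, are clopen in $V$. They separate the points of $V$, because $\phi_i$ is constant there and each $Q_j$ is dense. Hence $\dim V\le0$.

Finite intersections of sets $\{q<\phi_j<q'\}$, with $q,q'\in Q_j$, form a base of $\mathcal A$. The boundary of each lies in finitely many such level sets. By (T1), $\dim\mathcal A\le1$, a contradiction. ∎

The last lemma is a standard consequence of Alexandrov's theorem.

**Lemma B.3 (Quadratic Growth after a Tilt).** Let $E\subset\mathbb R^2$ be compact and nonempty, and let $\varphi:E\to\mathbb R$ be continuous. For almost every $t\in\mathbb R^2$ there are $z^*\in E$ and $c>0$ such that
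$$\varphi(z)+t\cdot z\ge\varphi(z^*)+t\cdot z^*+c|z-z^*|^2\qquad\text{for all }z\in E.$$

*Proof.* The function $\psi(t)=\min_{z\in E}(\varphi(z)+t\cdot z)$ is concave and Lipschitz. Take $t$ as in (T4), and let $z^*$ attain the minimum. Since $\psi(t+u)\le\psi(t)+u\cdot z^*$ for all $u$, we have $\nabla\psi(t)=z^*$. For some $B>0$ and all $u$,
$$\psi(t+u)\ge\psi(t)+u\cdot z^*-B|u|^2.$$
This follows from the Taylor expansion for small $u$, and from the Lipschitz bound otherwise. Thus
$$\varphi(z)+t\cdot z\ge\psi(t+u)-u\cdot z\ge\psi(t)+u\cdot(z^*-z)-B|u|^2.$$
Choosing $u=(z^*-z)/(2B)$ gives the claim with $c=1/(4B)$. ∎

**Proof of Part 1.** Let $M=\max\ell$, and take $y_1,y_2,F$ from Lemma B.2.

*Step 1: a patch of answers.* By (T3), there are a compact set $E_0\subset F(\mathcal A)\setminus\{F(y_1),F(y_2)\}$ of positive area and a continuous map $s:E_0\to\mathcal A$ with $F(s(z))=z$. Pick $z_0\in E_0$ such that every disc about $z_0$ meets $E_0$ in positive area.

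The point $x=s(z_0)$ differs from $y_1$ and $y_2$, so $\ell(y_j,x)>\ell(x,x)$. Let $E$ be the intersection of $E_0$ with a small closed disc about $z_0$. By continuity, there is $\gamma>0$ with
$$\ell(y_j,y)\ge\ell(b,y)+\gamma\qquad\text{for all }b,y\in s(E)\text{ and }j=1,2.\tag{B.1}$$
Let $\lambda$ be the uniform probability measure on $E$. Every disc of radius $\tau$ has $\lambda$-mass at most $C_0\tau^2$, where $C_0=\pi/\operatorname{area}(E)$.

*Step 2: a tilt.* Put $\varphi(z)=\int\ell(s(z),s(w))\,d\lambda(w)$. Choose $t\in(0,\gamma/(4M))^2$ for which Lemma B.3 holds, with corresponding $z^*$ and $c$. Set $a=s(z^*)$.

*Step 3: a hole.* Let $D_\tau$ be the open disc of radius $\tau$ about $z^*$. Writing $s_*$ for the pushforward, define
$$\nu=s_*\big(\lambda|_{E\setminus D_\tau}\big)+t_1\epsilon_{y_1}+t_2\epsilon_{y_2}.$$
Its support lies in the compact set $s(E\setminus D_\tau)\cup\{y_1,y_2\}$. We show that, for small $\tau$, every point of this set has larger risk than $a$.

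Because $F(s(z))=z$, the two atoms contribute exactly $t\cdot z$ to the risk of $s(z)$. Hence, for $z\in E$,
$$R_\nu(s(z))=\varphi(z)+t\cdot z-\int_{D_\tau}\ell(s(z),s(w))\,d\lambda(w).$$
Let $\omega(z)=\max_y|\ell(s(z),y)-\ell(a,y)|$. Then $\omega\le M$, and $\omega(z)\to0$ as $z\to z^*$ in $E$. By Step 2,
$$R_\nu(s(z))-R_\nu(a)\ge c|z-z^*|^2-C_0\tau^2\omega(z).\tag{B.2}$$
Fix $\tau_0>0$ such that $C_0\,\omega(z)<c$ whenever $|z-z^*|\le\tau_0$. This choice does not depend on $\tau$.

- If $\tau\le|z-z^*|\le\tau_0$, the right side of (B.2) exceeds $c|z-z^*|^2-c\tau^2\ge0$.
- If $|z-z^*|>\tau_0$, it is at least $c\tau_0^2-C_0M\tau^2$, which is positive for small $\tau$.
- For the atoms, (B.1) gives $R_\nu(y_j)-R_\nu(a)\ge\gamma(1-C_0\tau^2)-(t_1+t_2)M$. This exceeds $\gamma(1/2-C_0\tau^2)$, which is positive for small $\tau$.

So the normalization of $\nu$ has positive gap. By Lemma B.1, so does some finitely supported target. ∎

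On a compact space, a hallucination-free loss is faithful, as one sees by taking $\mu=\epsilon_y$. Part 1 therefore gives the "only if" direction of the theorem.

### B.2 Proof of Theorem 5.1, Part 2

Let $f:\mathcal A\to[0,1]$ be given by (T2).

*Step 1: signs that separate each fiber.* Let $a\ne y$ with $f(a)=f(y)=t$. By (T1), the fiber $f^{-1}(t)$ splits into two disjoint compact sets, one containing $a$ and the other $y$. Enclose them in disjoint open sets $V,V'$. By compactness, $f^{-1}(I)\subset V\cup V'$ for some open interval $I\subset(-1,2)$ containing $t$. This gives a continuous map $b:f^{-1}(I)\to\{\pm1\}$ with $b(a)\ne b(y)$.

The pairs separated by a given $(I,b)$ form an open subset of $\mathcal A^2$. So countably many choices $(I_j,b^j)$ separate all such pairs. Put
$$U_{2j-1}=I_j\setminus16^{-j}\mathbb Z,\qquad U_{2j}=I_j\setminus16^{-j}(\mathbb Z+\tfrac12),$$
and pad the list with empty sets if it is finite. For $k\in\{2j-1,2j\}$, let $b_k$ equal $b^j$ on $f^{-1}(U_k)$ and $1$ elsewhere. The components of $U_k$ have length at most $4^{-k}$. Since $U_{2j-1}\cup U_{2j}=I_j$, any two distinct points of a fiber $f^{-1}(t)$ have different signs $b_k$ for some $k$ with $t\in U_k$.

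*Step 2: the loss.* For an open set $U\subset(-1,2)$, define
$$g_U(s,t)=\frac{(\min(s,t)-\alpha)(\alpha'-\max(s,t))}{\alpha'-\alpha}$$
if $s$ and $t$ lie in the same component $(\alpha,\alpha')$ of $U$, and $g_U(s,t)=0$ otherwise. This Green function is continuous, and $1$-Lipschitz in each variable. It satisfies $0\le g_U(s,t)\le g_U(t,t)$, with the second inequality strict when $t\in U$ and $s\ne t$. For every Lipschitz $v$ vanishing outside $U$,
$$\int\partial_sg_U(s,t)\,v'(s)\,ds=v(t).\tag{B.3}$$

For a finite set $S$ of positive integers, let $U_S=\bigcap_{k\in S}U_k$ and $b_S=\prod_{k\in S}b_k$. Set $U_\emptyset=(-1,2)$ and $b_\emptyset=1$. Define
$$K(a,y)=\sum_S b_S(a)\,b_S(y)\,g_{U_S}(f(a),f(y)),\qquad \ell_0(a,y)=K(y,y)-K(a,y).$$
Each summand is continuous. Indeed, the signs are locally constant where $f(a),f(y)\in U_S$, and the Green function vanishes elsewhere. The terms with $\max S=k$ have total size at most $2^{k-1}4^{-k}$. So the series converges uniformly and $K$ is continuous.

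Each $S$ contributes a nonnegative amount to $\ell_0(a,y)$. If $f(a)\ne f(y)$, the contribution of $S=\emptyset$ is positive. If $f(a)=f(y)$ and $a\ne y$, the contribution of some $S=\{k\}$ is positive, by Step 1. Thus $\ell_0$ is a faithful loss that vanishes on the diagonal.

*Step 3: $\ell_0$ has zero gap.* Fix $\mu$ and $n$, and let $K_n$ be the part of $K$ with $S\subset[n]$. Let $\mathcal H$ consist of the functions $v(s,\beta)$ on $\mathbb R\times\{\pm1\}^n$ that are Lipschitz in $s$, vanish for $s\notin(-1,2)$, and do not depend on $\beta_k$ when $s\notin U_k$.

Expand $v=\sum_{S\subset[n]}v_S(s)\beta_S$, where $\beta_S=\prod_{k\in S}\beta_k$. Then $v\in\mathcal H$ exactly when each $v_S$ is Lipschitz and vanishes outside $U_S$. Define
$$\langle u,v\rangle=2^{-n}\sum_\beta\int\partial_su\,\partial_sv\,ds=\sum_S\int u_S'v_S'\,ds.$$
Let $\iota(a)=(f(a),b_1(a),\dots,b_n(a))$, and put
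$$u(s,\beta)=\sum_{S\subset[n]}\beta_S\int b_S(y)\,g_{U_S}(s,f(y))\,d\mu(y).$$
Then $u\in\mathcal H$ and $u(\iota(a))=\int K_n(a,y)\,d\mu(y)$. By (B.3), $\langle u,v\rangle=\int v\circ\iota\,d\mu$ for every $v\in\mathcal H$.

Let $m$ be the maximum of $u\circ\iota$ on $\operatorname{supp}\mu$. We have $m\ge\langle u,u\rangle\ge0$, so $v=(u-m)_+$ lies in $\mathcal H$. Since $v\circ\iota$ vanishes on $\operatorname{supp}\mu$,
$$\langle v,v\rangle=\langle u,v\rangle=0.$$
Hence $v=0$, and $u\le m$ everywhere. Letting $n\to\infty$, we find that $\int K(\cdot,y)\,d\mu(y)$ attains its maximum on $\operatorname{supp}\mu$. So $\ell_0$ has zero gap for every $\mu$.

*Step 4: removing ties.* We claim that $\ell=\sqrt{\ell_0}$ is hallucination-free. Let $C=\operatorname{supp}\mu$ and $a\notin C$. Apply (T5) to $\Phi(b,y)=\ell_0(b,y)-\ell_0(a,y)$. By Step 3 the right side of (T5) is at most zero. So some $\nu\in\mathcal P(C)$ satisfies $\int\ell_0(b,y)\,d\nu(b)\le\ell_0(a,y)$ for all $y\in C$. Jensen's inequality gives
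$$\int\ell(b,y)\,d\nu(b)\le\ell(a,y)\qquad\text{for all }y\in C.$$
Equality forces $\ell(\cdot,y)$ to equal the positive constant $\ell(a,y)$ on $\operatorname{supp}\nu$. This is impossible when $y\in\operatorname{supp}\nu$, since $\ell(y,y)=0$. The inequality is therefore strict on a nonempty relatively open subset of $C$, which has positive $\mu$-mass. Integrating gives $\int R_\mu\,d\nu<R_\mu(a)$. So $a$ is not optimal. ∎

### B.3 Proof of Theorem 5.2

By Lemma B.1, it suffices to approximate a target $\mu=\sum_ip_i\epsilon_{x_i}$ with distinct atoms and positive weights. Label the atoms so that $x_1$ has the least risk among them. Increase $p_1$ slightly and renormalize. By faithfulness, we then have $R_\mu(x_1)<R_\mu(x_j)$ for all $j\ge2$.

For small $\eta>0$, choose a compact set $C$ with $\dim C\ge2$ inside the ball of radius $\eta$ about $x_1$. For a measure $\nu$ on $C$ with mass in $[1-\eta,1]$, set
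$$\mu_\nu=p_1\nu+\sum_{j\ge2}p_j\epsilon_{x_j}.$$
As $\eta\to0$, the normalization of $\mu_\nu$ tends to $\mu$, uniformly in $\nu$. For small $\eta$, continuity also gives $R_{\mu_\nu}(a)<R_{\mu_\nu}(x_j)$ for all $a\in C$, all $j\ge2$ and all such $\nu$.

It remains to find $\nu$ and $a\in C$ such that $a$ beats every point of $\operatorname{supp}\nu$. Write $R_{\mu_\nu}=p_1(g+R_\nu)$, where $g=\sum_{j\ge2}(p_j/p_1)\,\ell(\cdot,x_j)$. Consider the loss $\ell'(a,y)=g(a)+\ell(a,y)$ on $C$.

If $\ell'$ is faithful, Part 1 of Theorem 5.1 supplies a probability measure $\nu$ and the point $a$.

Otherwise there are $a\ne x$ in $C$ with $g(a)+\ell(a,x)\le g(x)+\ell(x,x)$. Since $\ell(a,x)>\ell(x,x)$,
$$g(a)+(1-\eta)\ell(a,x)<g(x)+(1-\eta)\ell(x,x).$$
So $\nu=(1-\eta)\epsilon_x$ works. ∎

### B.4 Proofs of Corollaries 5.3 and 5.4

**Corollary 5.3.** By Theorem 5.2 and Lemma B.1, some $\mu=\sum_ip_i\epsilon_{x_i}$ has positive gap. By continuity, there are $a_0$ and $r,\gamma>0$ such that $R_\mu(b)\ge R_\mu(a_0)+4\gamma$ whenever $\min_i|b-x_i|\le r$.

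By the growth bound and dominated convergence, the risk of the Gaussian mixture tends to $R_\mu$ uniformly on compact sets as $\sigma\to0$. For small $\sigma$, every such $b$ therefore has excess risk at least $2\gamma$. At every other point, each conditional density is at most $(2\pi\sigma^2)^{-d/2}e^{-r^2/(2\sigma^2)}$. This is at most $\delta$ for small $\sigma$. ∎

**Corollary 5.4.** Fix distinct interior points $x_1,\dots,x_k$. Let $C$ be a small closed cube about $x_1$ that avoids the others. By hypothesis,
$$\ell'(a,y)=\Lambda(a,x_2,\dots,x_k;y)+\sum_{j\ge2}\Lambda(a,x_2,\dots,x_k;x_j)$$
is faithful on $C$. Theorem 5.1 gives a finitely supported $\nu\in\mathcal P(C)$ and a point $a\in C$ that beats all of $\operatorname{supp}\nu$ under $\ell'$. Let $\mu=(\nu+\sum_{j\ge2}\epsilon_{x_j})/k$.

As $C$ shrinks, the risk under $\mu$ converges uniformly on $\mathcal A^k$ to $\frac1k\sum_j\Lambda(\,\cdot\,;x_j)$. So, for small $C$, every optimal tuple is close to a permutation of $(x_1,\dots,x_k)$. If all its entries lay in $\operatorname{supp}\mu$, it would be a permutation of $(b,x_2,\dots,x_k)$ with $b\in\operatorname{supp}\nu$. But $(a,x_2,\dots,x_k)$ has smaller risk. ∎

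### B.5 Proof of Proposition 5.5

Let $x_i$ be the support points, and put $q=1/N$. Suppose $r_i=\operatorname{dist}(a,x_i)>\tau$ for all $i$. For $i\ne j$, concavity gives
$$\ell(x_i,x_j)-\ell(a,x_j)\le(r_i+r_j)^q-r_j^q\le q\,r_i\,r_j^{q-1}.$$
For $i=j$ the difference is $-r_j^q$. Hence, for every $j$,
$$\sum_i\frac{\ell(x_i,x_j)-\ell(a,x_j)}{r_i}\le\big((N-1)q-1\big)r_j^{q-1}<0.$$
Averaging over $j$ with the weights of $\mu$ gives $\sum_i(R_\mu(x_i)-R_\mu(a))/r_i<0$. So some $x_i$ beats $a$. ∎

### B.6 Proof of Theorem 6.1

For $\rho\in[0,1]$, define $H(\rho)=\mathbb E\,\ell\big(G_0,\,\rho G_0+\sqrt{1-\rho^2}\,G_1\big)$.

**Lemma B.4 (A Scale at Which the Loss Grows).** Some $\rho\in(0,1)$ satisfies $H(\rho)<3/4$ and $H(\rho^2)\ge H(\rho)+1/(2J)$.

*Proof.* We have $H(1)=0$ and $H(0)=1$. The Lipschitz bound and Cauchy–Schwarz give
$$H(\rho)\le L\sqrt{2(1-\rho)},\qquad |H(\rho)-1|\le L\sqrt{2-2\sqrt{1-\rho^2}}\le\sqrt2\,L\rho.$$
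Let $\rho_j=\exp(-2^j/(32L^2))$, so that $\rho_{j+1}=\rho_j^2$. The first bound gives $H(\rho_0)\le1/4$. Since $2^J\ge64L^3$, we have $\rho_J\le e^{-2L}$. The second bound then gives $H(\rho_J)\ge1-\sqrt2\,e^{-2}>3/4$.

Let $J'\le J$ be the first index with $H(\rho_{J'})\ge3/4$. The first $J'$ increments sum to at least $1/2$. So some $j<J'$ has $H(\rho_{j+1})-H(\rho_j)\ge1/(2J)$. Take $\rho=\rho_j$. ∎

**Proof of the theorem.** Use this $\rho$, and compare each mean with the point $G_0$:
$$D_i=\sum_jp_j\big(\ell(m_i,m_j)-\ell(G_0,m_j)\big).$$
The pair $(G_0,m_j)$ has correlation $\rho$. For $i\ne j$, the pair $(m_i,m_j)$ has correlation $\rho^2$. Since $J\ge6$, we have $H(\rho)+1/(2J)\le1$. Therefore
$$\mathbb ED_i=(1-p_i)H(\rho^2)-H(\rho)\ge\frac1{2J}-p_i\ge\frac1{4J}.$$

Each of $G_0,m_1,\dots,m_N$ is a $1$-Lipschitz function of $(G_0,\dots,G_N)$. So $D_i$ is $4L$-Lipschitz. By (T6) and a union bound, all $D_i$ exceed $1/(8J)$ with the stated probability.

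On this event, let $R$ be the risk of the mixture, and let $|b-m_i|\le1/(16JL)$. Replacing each state by the point $m_j$ changes the risk of any estimate by at most $1/(64J)$. Hence
$$R(b)-R(G_0)\ge D_i-\frac1{16J}-\frac2{64J}>\frac1{32J}.$$
So the excess risk of $b$ exceeds $1/(32J)$. ∎

### B.7 Proof of Theorem 7.1

When $h$ is bounded, write $\kappa(t)=h(\infty)-h(t)$.

**Lemma B.5 (Necessary Condition).** If the hallucination radius is at most $r$, then $h$ is bounded, and $\kappa(t)\,t^{d-2}$ attains its supremum over $(0,\infty)$ at some $t_0\in(0,r]$.

*Proof.* For $B>0$, put $w(t)=h(t)+Bt^{2-d}$. Suppose $w$ has a largest global minimizer $t^*$ on $(0,\infty)$. We first show that $t^*\le r$.

Let $Y$ be uniform on the sphere of radius $t^*$ about $0$. For $a\ne0$, we have $|a-Y|>t^*$ with positive probability, so $\mathbb E\,w(|a-Y|)>w(t^*)$. By (T7),
$$\mathbb E\,h(|a-Y|)>w(t^*)-B(t^*)^{2-d}=h(t^*).$$
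So $0$ is the only optimal estimate. Its distance from the support is $t^*$, which forces $t^*\le r$.

Suppose $h$ is unbounded. Then $w\to\infty$ at both ends of $(0,\infty)$. For large $B$ we have $w(2r)<Br^{2-d}\le\inf_{(0,r]}w$. So $t^*$ exists and exceeds $r$, a contradiction.

Now let $M=\max_{t\in[0,r]}\kappa(t)t^{d-2}$, which is positive. Suppose $\kappa(t)t^{d-2}>B>M$ for some $t$ and $B$. Then $w-h(\infty)$ is positive on $(0,r]$, negative at $t$, and tends to $0$ at infinity. Again $t^*$ exists and exceeds $r$, a contradiction. ∎

**Lemma B.6 (Sufficient Condition).** If $\kappa(t)=c\,t^{2-d}$ for all $t\ge r$, with $c>0$, then the hallucination radius is at most $r$.

*Proof.* The optimal estimates are the maximizers of $U(a)=\int\kappa(|a-y|)\,d\mu(y)$. This function is continuous and positive, and it vanishes at infinity. It is harmonic on $\Omega=\{a:\operatorname{dist}(a,\operatorname{supp}\mu)>r\}$. If it has a maximizer in $\Omega$, it is constant on that component of $\Omega$. The boundary of the component then contains a maximizer at distance $r$ from the support. ∎

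**Proof of the theorem.** Lemma B.5 gives $\kappa(t)t^{d-2}\le\kappa(t_0)t_0^{d-2}\le h(\infty)r^{d-2}$. Lemma B.6 applies to the stated extremal loss. ∎

### B.8 Proof of Theorem 7.2

Let $q(t)=c_dt^{d-1}e^{-t^2/2}$ be the density of $T$. Then $(tq)'=(d-t^2)q$ and $c_{d-2}=(d-2)c_d$. Put
$$Q=\int_0^rq,\qquad B=c_dr^{d-2}e^{-r^2/2}.$$
Integration by parts gives $\Pr[\chi^2_{d-2}\le r^2]=Q+B$. Write $V=\int_0^\infty (h')^2q$, so that $\operatorname{Eff}(h)=(\int_0^\infty h'\,tq)^2/(dV)$.

*Upper bound.* By Cauchy–Schwarz and $r^2\le d$,
$$\int_0^rh'\,tq\le\sqrt{dVQ}.\tag{B.4}$$
By Lemma B.5, there is $M>0$ with $\kappa(t)\le Mt^{2-d}$ for all $t$, and with equality at some $t_0\le r$. Integrate by parts and use $d-t^2\le d-r^2$ for $t\ge r$:
$$\int_r^\infty h'\,tq=\kappa(r)\,rq(r)+\int_r^\infty\kappa\,(d-t^2)\,q\le Mc_d\,d\,e^{-r^2/2}.\tag{B.5}$$

We now bound $M$. Let $t_1=r\sqrt{1+2/d}$ and $W=t_0^{2-d}-t_1^{2-d}$. Since
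$$\frac{d-2}2\log\Big(1+\frac2d\Big)\ge\frac{d-2}{d+2}\ge\frac15,$$
we have $W\ge(1-e^{-1/5})r^{2-d}\ge r^{2-d}/6$. Also $t_1^2/2\le r^2/2+1$. By Cauchy–Schwarz,
$$(MW)^2\le\big(\kappa(t_0)-\kappa(t_1)\big)^2\le V\int_{t_0}^{t_1}\frac{dt}{q(t)}\le\frac{V\,e^{r^2/2+1}\,W}{(d-2)c_d}.$$
So $M^2\le6eVr^{d-2}e^{r^2/2}/((d-2)c_d)$. The square of (B.5) is therefore at most
$$6e\,\frac d{d-2}\,dVB\le49\,dVB.$$
With (B.4), this gives $\operatorname{Eff}(h)\le(\sqrt Q+7\sqrt B)^2\le50(Q+B)$.

*Lower bound.* Let $h'(t)=\min(t,r^dt^{1-d})$. Its hallucination radius is at most $r$, by Lemma B.6. We compute
$$\int_0^\infty h'\,tq=\big(dQ-rq(r)\big)+c_dr^de^{-r^2/2}=dQ.$$
Since $e^{-t^2/2}$ is decreasing, $Q\ge r^2B/d$ and
$$V\le r^2Q+\frac{r^4B}{d-2}\le4r^2Q.$$
Hence
$$\operatorname{Eff}(h)\ge\frac{dQ}{4r^2}\ge\frac{\max(Q,B)}4\ge\frac{Q+B}8.\qquad∎$$
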